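# Learning Heuristics from Small Tasks for Recoverable Planning of Bounded Treedepth

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned planning heuristics are trained on small tasks and then used on large ones. We prove that this can work in every lifted STRIPS domain with unit costs, provided that reachable states have bounded treedepth and that after any action some superset of the previous state can be reached. For solvable tasks whose state and goal together also have bounded treedepth, a finite library of small tasks suffices to plan within a factor $1+\varepsilon$ of optimal in polynomial time. On the same tasks, one message-passing network on a new linear-size lifted graph estimates $h^*$ at every size, with error at most $\varepsilon$ times the number of atoms on which state and goal differ. Such a network can be learned from tasks of bounded size. For arbitrary achievable goals, small tasks determine a heuristic with which greedy search never backtracks. The approximation becomes NP-hard if we allow long paths, dead ends or arbitrary goals. Our main tool is a tiling theorem for trees of bounded height. The required training size is finite, but our proofs give no bound on it.

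## 1 Introduction

Graph Neural Networks (GNNs) accept inputs of any size, so a heuristic fitted to small planning tasks can be evaluated on large ones (Shen, Trevizan, and Thiébaux 2020; Ståhlberg, Bonet, and Geffner 2022). Whether its values remain accurate is another matter. Chen, Thiébaux, and Trevizan (2024) prove that Message-Passing Neural Networks (MPNNs) on their grounded and lifted graphs cannot approximate the optimal heuristic $h^*$ over all tasks. Yet their GOOSE planner, trained per domain, predicts $h^*$ closely on several domains well beyond its training sizes. They observe that their theory leaves generalisation untouched, and Chen et al. (2024) list it among five open challenges for the field. In this paper, we ask which properties of a domain guarantee that small tasks determine the cost of large ones.

Existing answers are of three kinds.

1. Ståhlberg, Bonet, and Geffner (2022) derive value functions by hand, one domain at a time.
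2. Work on GNN extrapolation treats particular algorithms such as shortest paths, or targets that are assumed or shown to be suitably continuous (Nerem et al. 2025; Wittig et al. 2026; Le and Weber 2026). It does not say when $h^*$ is such a target.
3. Closest to us, Chen et al. (2025, 2026) prove that a finite training set suffices to learn regression rules. They assume that goal atoms can be solved independently, in any order, by plans of bounded length. Their 2025 optimality theorem further assumes that some optimal plan is a concatenation of optimal single-goal plans. This already fails for a robot that carries two balls at once.

We assume nothing about plan lengths or goal independence, and we allow any action schemas. Our assumptions are that actions can be recovered from, and that states have bounded treedepth, meaning that their atoms do not link objects into long paths. For solvable tasks whose state and goal together have bounded treedepth, we prove the following.

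- Every task is solved within a factor $1+\varepsilon$ of optimal by replaying the plan of a single task from a finite library and making a few repairs. Such a plan is found in polynomial time (Thm. 4.2).
- One MPNN with mean aggregation approximates $h^*$ at all sizes, with error at most $\varepsilon$ per atom on which state and goal differ. It can be learned from tasks of bounded size (Thms. 4.3 and 4.4).

For arbitrary achievable goals, small tasks still determine a heuristic with which greedy best-first search (GBFS) makes linearly many expansions (Thm. 4.5). We also show that, unless P = NP, bounded treedepth is the exact boundary for our approximation guarantee among graph classes closed under subgraphs (Cor. 4.7).

Our starting point is that labelled trees of bounded height are well-quasi-ordered (Higman 1952; Ding 1992). Bounded depth has been exploited in verification (Meyer 2008) and in reconfiguration (Wrochna 2018). The well-quasi-order says that every large tree *contains* one of finitely many small trees. We prove that it is almost entirely *tiled* by copies of one of them. The proof draws on the limit theory for bounded treedepth of Nešetřil and Ossona de Mendez (2020), and on the description of MPNNs by iterated measures (Böker et al. 2023).

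## 2 Background and Notation

**Planning.** We fix a domain, given by finitely many predicates and action schemas. A schema has parameters, and precondition, add and delete lists of atoms over them. It may require some parameters to be distinct. Constants are modelled by static unary predicates. Let $\alpha\ge1$ bound the arities of predicates and schemas and the lengths of add and delete lists.

A state $s$ is a set of ground atoms over a finite object set $O$, which we regard as part of the state. An action $a$ with $\mathrm{pre}(a)\subseteq s$ costs 1 and leads to $(s\setminus\mathrm{del}(a))\cup\mathrm{add}(a)$. Preconditions are positive, so a sequence leading from $s$ to $s'$ leads from any superset of $s$ to a superset of $s'$. A set of atoms is *achievable* from $s$ if some state reachable from $s$ contains it.

A task $\Pi=\langle O,s,G\rangle$ is *solvable* if $G$ is achievable from $s$, and $h^*(\Pi)$ is its optimal plan length. The atoms of $G\setminus s$ are *open*. An atom of $s\setminus G$ is *loose* if its predicate occurs in a delete list. We write $\Delta(\Pi)$ for the number of open and loose atoms.

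**Treedepth.** The *graph* of a set $X$ of atoms has vertex set $O$, and joins objects that occur in a common atom. An *elimination tree* for $X$ is a rooted tree on the objects and one extra root, in which the arguments of each atom lie on one path from the root. The root has level 0, and the height is the largest level. The *treedepth* of $X$ is the least height of an elimination tree.

A graph class has bounded treedepth exactly when its paths have bounded length. For treedepth $d$, depth-first search finds an elimination tree of height at most $2^d$ in linear time (Nešetřil and Ossona de Mendez 2012). The *graph* and *depth* of a task are the graph and treedepth of $s\cup G$.

**Definition 2.1.** A *family* $\mathcal F$ is a set of states closed under applying actions.

- It is *shallow* if its states have bounded treedepth.
- It is *recoverable* if every $s\in\mathcal F$ is achievable from each of its successors.

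A *task of $\mathcal F$* is a solvable task whose initial state lies in $\mathcal F$.

Recoverability is a multi-step form of the "at least invertible" actions of Hoffmann (2005). Gripper, Ferry and Logistics give shallow recoverable families for any numbers of objects, when Ferry's static inequality predicate is read as a constraint on parameters. Their tasks have bounded depth if, for example, the number of distinct destinations is bounded. The same holds for Driverlog on a fixed undirected map. Blocksworld, Spanner and the grid domains contain long paths and are not covered.

**Graph neural networks.** We use directed graphs with edge labels and node features $\mathbf h^{(0)}_v$. Let $N_\iota(v)$ be the set of nodes with an edge of label $\iota$ into $v$. An MPNN with $L$ layers computes

$$\mathbf h_v^{(l+1)}=\mathrm{MLP}^{(l)}\Bigl(\mathbf h_v^{(l)},\ \bigl(\operatorname{mean}_{u\in N_\iota(v)}\mathbf h_u^{(l)}\bigr)_\iota\Bigr).$$

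Each MLP is a ReLU network with a linear output layer, and an empty mean is 0. The output is the sum of the scalars $\mathbf h_v^{(L)}$ over a designated set of nodes.

## 3 Representation

The lifted learning graph (LLG) of Chen, Thiébaux, and Trevizan (2024) is too weak even at bounded depth. Suppose that one action paints an object, another paints the three corners of a directed triangle, and every object must be painted. A task made of $2n$ directed triangles costs $2n$, while one made of $n$ directed hexagons costs $6n$. In both, each object is the first argument of one edge atom and the second argument of one, so colour refinement does not separate their LLGs. We therefore pass messages along an elimination tree.

**Definition 3.1.** A *task tree* of $\langle O,s,G\rangle$ is an elimination tree $T$ for $s\cup G$, labelled as follows.

- Each atom of $s\cup G$ is *attached* to its argument of largest level, or to the root if it has no arguments.
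- The label of a node records its level. For each attached atom it also records the predicate, the tuple of levels of the arguments, and membership in $s$ and in $G$.
- A node is *active* if an open or loose atom is attached to it.

The *mass* $m(T)$ is the number of active nodes.

For bounded height the labels form a finite alphabet, and activity is a property of the label. A task tree determines its task up to renaming, so we write $h^*(T)$ and $\Delta(T)$. Note that $m(T)\le\Delta(T)$. Given $\mathcal F$, let $\mathcal T_d$ be the set of task trees of height at most $d$ of tasks of $\mathcal F$.

We write $T_v$ for the subtree rooted at $v$. A *branch* of a tree is a subtree rooted at a child of its root. For $t\ge1$, the *type* $\theta_t(T)$ consists of the root label and the multiset of types $\theta_t$ of the branches, with multiplicities capped at $t$. This is colour refinement with capped counts, so there are finitely many types for each $t$ and height.

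**Definition 3.2.** The *tree learning graph* $\mathrm{TLG}_t(T)$ has the nodes of $T$, with the following edges and features.

- For each node $v$ and each active $u\in T_v$, including $u=v$, there is an edge $u\to v$ labelled $\uparrow$ and an edge $v\to u$ labelled by the level of $v$.
- The features of $v$ are a one-hot encoding of $\theta_t(T_v)$, the number $1/m(T_v)$, and the *share* $\sigma_v=m(T_v)/m(T_{\mathrm{parent}(v)})$. Both numbers are 0 if $m(T_v)=0$, and otherwise the root has share 1.

An MPNN $F$ sums its output over the active nodes. We denote the result by $F(T)$.

For a fixed domain, height and $t$, the TLG has linear size and needs no grounding. The construction is the same for all domains, but the weights are learned per domain. Our results hold for every choice of elimination tree within the height bound.

## 4 Expressiveness and Generalisation

We first relate large trees to small ones, and then derive the consequences for plans, networks and search. All proofs are in the appendix.

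An *embedding* of $S$ in $T$ is an injective map of nodes that preserves the root, parents and labels. We write $S\le T$ if one exists. A *packing* of $S$ in $T$ is a list of $k\ge0$ embeddings. If node $u$ lies in $z_u$ of their images, the *waste* of the packing is

$$W=\sum_{u\text{ active},\ z_u\ne1}(z_u+1).$$

Thus inactive nodes may be shared freely, and zero waste means that each active node is used exactly once.

**Theorem 4.1** (Finitely many trees almost tile all others). *Fix a finite alphabet, some of whose letters are active. Let $\mathcal T$ be any set of labelled rooted trees of bounded height and positive mass, and let $\varepsilon>0$. There is a finite $\mathcal L\subseteq\mathcal T$ such that every $T\in\mathcal T$ admits a packing of a single $S\in\mathcal L$ with waste at most $\varepsilon\,m(T)$.*

A packing suggests running the plan of $S$ once per copy. The copies share objects such as vehicles, which must be reset between runs. We show that recoverability and bounded treedepth make the total cost of these repairs proportional to the waste.

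**Theorem 4.2** (Small tasks yield near-optimal plans). *Let $\mathcal F$ be shallow and recoverable, $d\in\mathbb N$ and $\varepsilon>0$. There are a finite set $\mathcal L$ of tasks of $\mathcal F$ and a polynomial-time algorithm that, given a task $\Pi$ of $\mathcal F$ of depth at most $d$, returns a plan of length at most $(1+\varepsilon)h^*(\Pi)$. All but at most $\varepsilon h^*(\Pi)$ of its actions lie in renamed copies of an optimal plan for one task in $\mathcal L$.*

The same argument shows that $h^*(T)/m(T)$ is a continuous function on a compact space of tree statistics. Mean aggregation on the TLG can compute these statistics.

**Theorem 4.3** (One MPNN approximates $h^*$ at all sizes). *Let $\mathcal F$ be shallow and recoverable, $d\in\mathbb N$ and $\varepsilon>0$. There are $t$ and an MPNN $F$ on $\mathrm{TLG}_t$ such that*

$$|F(T)-h^*(T)|\le\varepsilon\,\Delta(T)\qquad\text{for all }T\in\mathcal T_d.$$

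Since $h^*\ge|G\setminus s|/\alpha$, this bounds the relative error whenever $\Delta=O(|G\setminus s|)$. In the usual Gripper and Ferry tasks, where every ball or car has a goal, we have $\Delta\le2|G\setminus s|+3$.

Once a single network is accurate at all sizes, learnability follows from a standard covering argument, in the spirit of Wittig et al. (2026). The *complexity* of an MPNN is the least integer bounding $t$, the number of layers, the depths and widths of its MLPs, and the absolute values of its parameters. For $\mathcal E\subseteq\mathcal T_d$, let $\mathcal E_{\le n}$ consist of the members with at most $n$ objects, and put

$$\mathrm{err}(F,\mathcal E)=\sup\bigl\{|F(T)-h^*(T)|/\Delta(T):T\in\mathcal E,\ \Delta(T)>0\bigr\},$$

with $\sup\emptyset=0$.

**Theorem 4.4** (MPNNs generalise from small tasks). *Let $\mathcal F$ be shallow and recoverable, $\mathcal E\subseteq\mathcal T_d$ and $\varepsilon>0$.*

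1. *For every $\Lambda$ there is an $N$ such that every MPNN $F$ of complexity at most $\Lambda$ satisfies $\mathrm{err}(F,\mathcal E)\le\mathrm{err}(F,\mathcal E_{\le N})+\varepsilon$.*
2. *For every $n$, some MPNN has error at most $\varepsilon$ on $\mathcal E_{\le n}$. For all sufficiently large $n$, every such MPNN of least complexity has error at most $2\varepsilon$ on all of $\mathcal E$.*

A small relative error does not by itself make search efficient. For search we use exact values of $h^*$ on nearly solved tasks. We combine them through a goal agenda (Koehler and Hoffmann 2000) into a descending heuristic (Seipp et al. 2016). The depth of the original task is unrestricted here.

**Theorem 4.5** (Small tasks yield backtrack-free search). *Let $\mathcal F$ be shallow and recoverable. There are $c,d,t,N$ with the following properties.*

1. *On $\mathcal T_d$, the value $\min(h^*(T),c+1)$ depends only on the root feature $\theta_t(T)$. Every entry of this finite table is attained by a task with at most $N$ objects.*
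2. *The table gives a polynomial-time heuristic with which GBFS, under any tie-breaking, solves every task $\langle O,s,G\rangle$ of $\mathcal F$ without backtracking and with at most $(c+1)|G|$ expansions.*

We next show that the assumptions behind our approximation results cannot simply be removed. Earlier limits concern the Weisfeiler–Leman hierarchy (Chen, Thiébaux, and Trevizan 2024; Khandelwal and Sheth 2026). The following ones apply to every polynomial-time heuristic.

**Theorem 4.6** (Long paths, dead ends and deep goals are hard). *There is an $\varepsilon_0>0$ such that, in each case below, approximating $h^*$ within $\varepsilon_0\Delta$ is NP-hard for the tasks of some family in a fixed domain.*

1. *The family is recoverable, and the graph of each state and each input task is a path plus isolated vertices.*
2. *The family is shallow and the input tasks have depth at most 3, but the family is not recoverable.*
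3. *The family is shallow and recoverable, but the input tasks have unbounded depth.*

**Corollary 4.7** (Bounded treedepth is the boundary). *Assume P ≠ NP, and let $\mathcal C$ be a graph class closed under subgraphs. The following are equivalent.*

1. *$\mathcal C$ has bounded treedepth.*
2. *For every domain, every recoverable family whose state graphs lie in $\mathcal C$, and every $\varepsilon>0$, one can approximate $h^*$ within $\varepsilon\Delta$ in polynomial time on the tasks of the family whose graphs lie in $\mathcal C$.*

## 5 Conclusion

We have given structural conditions under which learning from small planning tasks succeeds, whatever the action schemas are. In a shallow recoverable family, a large task of bounded depth is close to many copies of one small task. This yields near-optimal plans and an MPNN that approximates $h^*$ at all sizes. For goals of any depth, small tasks still yield backtrack-free search.

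Our results are existence theorems, and we report no experiments. The proofs use compactness and bound neither the network size nor the training size, so effective bounds are the main open question. It is also open whether the error $\varepsilon\Delta$ in Thm. 4.3 can always be replaced by $\varepsilon h^*$. Finally, Cor. 4.7 shows that a comparable theory for Blocksworld must use more than recoverability and the shape of its states.

## A Proofs of Theorems

### A.1 Finitely many trees almost tile all others

Here a tree is any finite rooted tree over the fixed alphabet, and heights are bounded.

**Lemma A.1.** *Every set $\mathcal U$ of trees has a finite subset, called a basis, such that each member of $\mathcal U$ contains an embedded member of the basis.*

*Proof.* This is the finite basis property of a well-quasi-order. Higman's lemma states that finite sequences over a well-quasi-order are well-quasi-ordered by termwise domination along a subsequence. Apply it to the lists of branches, by induction on the height. ∎

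Call a sequence $(T_n)$ *type-convergent* if $\theta_t(T_n)$ is eventually constant for every $t$. By induction on the height, $\theta_{t'}(T)$ determines $\theta_t(T)$ for $t\le t'$. It also determines the number of branches of each $\theta_t$-type, capped at $t'$.

**Lemma A.2.**

1. *If $\theta_t(T)=\theta_t(T')$ and $S$ has at most $t$ nodes, then $S\le T$ if and only if $S\le T'$.*
2. *If $(T_n)$ is type-convergent, then for every sufficiently large $i$ we have $T_i\le T_j$ for all sufficiently large $j$.*

*Proof.* (1) An embedding of $S$ uses at most $t$ branches of $T$. Replace them by distinct branches of $T'$ of the same types, and use induction.

(2) Let $\mathcal U$ be the set of trees that embed in only finitely many $T_j$. By (1), every other tree embeds in all but finitely many. For large $i$, no member of a basis of $\mathcal U$ embeds in $T_i$. Hence $T_i\notin\mathcal U$. ∎

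Let $\omega(S,T)$ be the least waste of a packing of $S$ in $T$. The empty packing gives $\omega(S,T)\le m(T)$. For $m(T)>0$, put $\tau(S,T)=\omega(S,T)/m(T)\in[0,1]$.

A packing with $k$ embeddings has $\sum_{u\text{ active}}z_u=k\,m(S)$. Its waste $W$ therefore satisfies

$$|k\,m(S)-m(T)|\le W.\tag{1}$$

Adding or removing one embedding changes $W$ by at most $3m(S)$.

We now define the space of statistics. Let $\Theta_e$ be the product, over all $t$, of the finite sets of $\theta_t$-types of height at most $e$. Put $X_{-1}=\emptyset$ and

$$X_e=\Theta_e\times[0,1]\times\mathcal M(X_{e-1}\times[0,1]),$$

where $\mathcal M$ denotes the Borel measures of total mass at most 1 with the weak topology. By induction, $X_e$ is compact and metrisable. For a tree $T$ of height at most $e$ and positive mass, define

$$x_e(T)=\bigl((\theta_t(T))_t,\ 1/m(T),\ \mu_T\bigr),\qquad \mu_T=\sum_B\sigma_B\,\delta_{(x_{e-1}(B),\,\sigma_B)}.$$

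The sum is over the branches $B$ of positive mass, and $\sigma_B=m(B)/m(T)$. We say that a nonnegative quantity depending on $i$ and $j$ *vanishes* if its $\lim_i\limsup_j$ is 0.

**Lemma A.3.** *If $x_e(T_n)$ converges, then $\tau(T_i,T_j)$ vanishes.*

*Proof.* We use induction on $e$. The sequence is type-convergent. If $1/m(T_n)$ has a positive limit, then $m(T_n)$ is eventually constant. The embedding from Lemma A.2(2) then covers every active node and has waste 0. This includes the case $e=0$.

Assume from now on that $m(T_n)\to\infty$. Write $S=T_i$ and $T=T_j$, with $i$ large and $j$ large in terms of $i$.

*Step 1: assembling a packing.* An *assignment* gives some branches $B$ of $T$ one role each, where a role is a branch $A$ of $S$. It is *complete* if every $A$ embeds in some branch with role $A$. Let $M_A$ be the total mass of the branches with role $A$, and let $W_A$ be the sum of $\omega(A,B)$ over them. Define

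$$\mathrm{cost}=\sum_A\left(\frac{W_A}{m(T)}+\Bigl|\frac{M_A}{m(T)}-\sigma_A\Bigr|\right).$$

Giving a branch $B$ a new role changes the cost by at most $3\sigma_B$.

Take a complete assignment and let $k=\lceil m(T)/m(S)\rceil$. For each $A$, concatenate optimal packings of $A$ in the branches with role $A$. This gives $k_A$ embeddings, and $|k_Am(A)-M_A|\le W_A$ by (1). Delete or append embeddings until there are exactly $k$, which is possible by completeness. The waste in these branches is then at most

$$W_A+3|k_A-k|\,m(A)\le4W_A+3|M_A-k\,m(A)|.$$

Different roles use different branches, so the lists combine into $k$ embeddings of $S$ in $T$. The root contributes at most $k+1$ to the waste. Branches without a role contribute their mass, which is at most

$$k\,m(S)-\sum_AM_A\le k+\sum_A|M_A-k\,m(A)|.$$

Finally, $|k\,m(A)-\sigma_Am(T)|\le m(A)$. Adding these bounds gives

$$\tau(S,T)\le4\,\mathrm{cost}+\frac2{m(S)}+\frac{4m(S)+3}{m(T)}.\tag{2}$$

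The last two terms vanish, so it remains to find a complete assignment of small cost.

*Step 2: heavy branches.* Let $\mu=\lim\mu_{T_n}$ and fix $\eta>0$. Choose $\gamma\in(0,1)$ with $\mu(\sigma=\gamma)=0$ and $\mu(0<\sigma\le\gamma)<\eta$. Call a branch *heavy* if its share exceeds $\gamma$, and *light* otherwise. Branches of mass 0 are light.

The function $\sigma^{-1}\mathbf 1[\sigma>\gamma]$ is bounded and continuous $\mu$-almost everywhere. Multiplying $\mu_{T_n}$ by it gives one unit point mass per heavy branch, and these measures converge weakly. So for large $n$ there is a fixed number $q$ of heavy branches. They can be numbered $H_{n,1},\dots,H_{n,q}$ so that the statistic and the share of $H_{n,\ell}$ converge for each $\ell$.

Give $H_{j,\ell}$ the role $H_{i,\ell}$. By induction, the contribution of the heavy roles to the cost vanishes.

*Step 3: light branches.* Let $a$ be the number of branches of $S$, and choose $\beta\in(0,\gamma)$ with $a\sqrt\beta\le\eta$. The set $\{\beta\le\sigma\le\gamma\}$ is closed and has $\mu$-measure below $\eta$. Hence, for large $j$,

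$$\text{the branches of }T\text{ with }\beta\le\sigma_B\le\gamma\text{ have total share at most }\eta.\tag{3}$$

The total share $\lambda_n$ of the light branches of $T_n$ tends to $\lambda=\mu(\sigma\le\gamma)$. If $\lambda=0$, assign no light branch. The light roles then contribute $\lambda_i$ to the cost, which vanishes.

If $\lambda>0$, let $B_n$ be a random light branch of $T_n$, where $B$ has probability $\sigma_B/\lambda_n$. The laws of $x_{e-1}(B_n)$ converge weakly. Skorokhod's theorem states that weakly convergent laws on a separable metric space are realised by almost surely convergent random variables (Billingsley 1999). We may thus couple the $B_n$ so that $x_{e-1}(B_n)$ converges almost surely. By induction, $\tau(B_i,B_j)$ vanishes almost surely. As $0\le\tau\le1$, the reverse Fatou lemma and dominated convergence show that $\mathbb E\,\tau(B_i,B_j)$ vanishes.

Independently give each light branch $B$ of $T$ of positive mass the role $A$ with probability $\Pr[B_i=A\mid B_j=B]$. Put $Y_A=M_A/m(T)$, so that $\mathbb EY_A=\lambda_j\sigma_A/\lambda_i$. Summing over the light roles gives

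$$\sum_A\frac{\mathbb EW_A}{m(T)}=\lambda_j\,\mathbb E\,\tau(B_i,B_j),\qquad\sum_A|\mathbb EY_A-\sigma_A|=|\lambda_j-\lambda_i|.$$

Both quantities vanish. It remains to bound $\sum_A\mathbb E|Y_A-\mathbb EY_A|$. The branches in (3) contribute at most $2\eta$. Those with share below $\beta$ add variance at most $\sum_B\sigma_B^2\le\beta$ to each $Y_A$, so they contribute at most $a\sqrt\beta\le\eta$.

In either case, some assignment has cost at most $3\eta$ plus a vanishing quantity.

*Step 4: completeness.* Let $L_n$ be $T_n$ without its heavy branches. The type $\theta_t(L_n)$ is determined by $\theta_{t+q}(T_n)$ and the types $\theta_t(H_{n,\ell})$. So $(L_n)$ is type-convergent.

By Lemma A.2(2), $L_i\le L_j$ and $H_{i,\ell}\le H_{j,\ell}$ for every $\ell$. The first embedding sends the light roles into at most $a$ distinct light branches of $T$. Give each of these branches the role that is sent into it. The assignment is now complete.

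By (3), the reassigned branches have total share at most $\eta+a\beta\le2\eta$, so the cost rises by at most $6\eta$. Now (2) gives $\limsup_i\limsup_j\tau(T_i,T_j)\le36\eta$, and $\eta$ was arbitrary. ∎

**Proof of Theorem 4.1.** If no finite subset suffices, we can choose $T_1,T_2,\ldots\in\mathcal T$ with $\tau(T_i,T_j)>\varepsilon$ for all $i<j$. By compactness, some subsequence has convergent statistics. This contradicts Lemma A.3. ∎

### A.2 Small tasks yield near-optimal plans

In Sections A.2 to A.5, $\mathcal F$ is recoverable and its states have treedepth at most $d_0$. We write $s_T$ and $G_T$ for the state and goal of a task tree $T$.

An embedding $\varphi$ of $S$ in $T$ renames atoms and actions. It preserves labels and ancestors, so the atoms attached to $\varphi(v)$ are exactly the images of those attached to $v$, with the same memberships in state and goal. In particular, the atoms of $s_T$ whose arguments all lie in the image are exactly $\varphi(s_S)$, and likewise for goals.

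**Lemma A.4.** *Let $\varphi$ embed a task tree $S$ in a task tree $T$.*

1. *Suppose that $\pi$ leads from $s_S$ to $s'$. Then $\varphi(\pi)$ leads from any state containing $\varphi(s_S)$ to a state containing $\varphi(s')$. It changes no atom that has an argument outside the image of $\varphi$.*
2. *If $S$ and $T$ have equally many open atoms, then $h^*(T)\le h^*(S)$.*

*Proof.* Part (1) follows by induction on the length of $\pi$, as $\varphi$ is injective and preconditions are positive. For (2), the image of a plan for $S$ achieves $\varphi(G_S)$, which contains all open atoms of $T$. Every other goal of $T$ holds initially and has an argument outside the image. ∎

**Lemma A.5.** *There is a $c\ge1$ with the following property. If $X$ is achievable from $s\in\mathcal F$ and $s'$ is reachable from $s$, then $X$ is achievable from $s'$ within $c\,|X\setminus s'|$ steps.*

*Proof.* A task of $\mathcal F$ with one open atom has depth at most $d_0+\alpha$, since we can move the arguments of that atom to a chain below the root. Take a basis of the members of $\mathcal T_{d_0+\alpha}$ with exactly one open atom. Let $c\ge1$ bound $h^*$ on this basis. By Lemma A.4(2), every task of $\mathcal F$ with one open atom costs at most $c$.

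Recoverability and induction along a path show that $s$ is achievable from $s'$. Hence so is $X$. Pick $p\in X\setminus s'$. The goal $(X\cap s')\cup\{p\}$ is achievable and has one open atom, so it is reached within $c$ steps. This reduces the number of false atoms of $X$, and we repeat. ∎

Fix $d$, and let $b\ge1$ bound the number of atoms attached to a node in a task tree of height at most $d$. Put $K=cb(1+\alpha c)$. Let $\mathcal T_d^+$ consist of the members of $\mathcal T_d$ of positive mass, and define $r(T)=h^*(T)/m(T)$ on it. Lemma A.5 gives $0\le r\le cb\le K$.

**Lemma A.6.** *Let $S\in\mathcal T_d$. Let $T$ be a task tree of height at most $d$ with $s_T\in\mathcal F$, and let $G\subseteq G_T$ be achievable from $s_T$. Given a packing of $S$ in $T$ with $k$ embeddings and waste $W$, there is a plan from $s_T$ to $G$ made of $k$ renamed copies of an optimal plan for $S$ and at most $KW$ further actions.*

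*Proof.* Let the embeddings be $\varphi_1,\dots,\varphi_k$. Copy $i$ *owns* an active node of $T$ if that node lies in the image of $\varphi_i$ and in no other image. Let $U_i$ be the set of active nodes of $S$ whose image under $\varphi_i$ is not owned. Let $u_0$ be the number of active nodes of $T$ that are not owned. Then $W=u_0+\sum_i|U_i|$.

Let $\pi$ be an optimal plan for $S$, ending in $s'$. Every atom of $s_S$ that is not loose is a goal or cannot be deleted, so it lies in $s'$. Let $X_i\subseteq s_S$ consist of $s_S\cap s'$ and the loose atoms attached to $U_i$. By Lemma A.5, we can extend $\pi$ by at most $cb|U_i|$ actions to a sequence $\pi_i$ that achieves $X_i$. After $\pi_i$:

- every atom of $s_S$ holds, except possibly loose atoms attached to nodes whose image is owned by copy $i$;
- at most $\alpha cb|U_i|$ atoms of $G_S$ are false.

Execute $\varphi_1(\pi_1),\dots,\varphi_k(\pi_k)$ from $s_T$. We claim that after $i$ copies every atom of $s_T$ holds, except possibly loose atoms attached to nodes owned by copies $1,\dots,i$. Indeed, no node in the image of $\varphi_i$ is owned by an earlier copy, so $\varphi_i(s_S)$ holds when copy $i$ starts. Lemma A.4(1) shows that the copy is applicable and preserves the claim.

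In particular, all of $G_T\cap s_T$ holds at the end. An open atom attached to a node owned by copy $i$ is not changed by later copies. If the node is an object, it is an argument of the atom and lies outside their images. If it is the root, then $k=1$. The number of false atoms of $G_T$ at the end is therefore at most

$$b\,u_0+\alpha cb\sum_i|U_i|\le\alpha cbW.$$

By Lemma A.5, at most $\alpha c^2bW$ more actions achieve $G$. Together with the extensions of $\pi$, we have used at most $KW$ further actions. ∎

For $S\in\mathcal T_d^+$, inequality (1) and the bound $r(S)\le K$ give

$$k\,h^*(S)=r(S)\,k\,m(S)\le r(S)\,m(T)+KW.\tag{4}$$

**Proof of Theorem 4.2.** By depth-first search, and after replacing $d$ by $2^d$, we may assume that $\Pi=\langle O,s,G\rangle$ comes with an elimination tree of height at most $d$. We may also assume $h^*(\Pi)>0$.

*The library.* Let $\eta=\varepsilon/(2\alpha(1+3K))$. Split $\mathcal T_d^+$ into finitely many classes on each of which $r$ varies by at most $\eta$. Apply Theorem 4.1 with $\eta$ to each class, and let $\mathcal L$ be the union of the resulting finite sets.

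*A good packing exists.* For $G\subseteq G'\subseteq G\cup s$, let $T[G']$ be the given elimination tree, labelled for the goal $G'$. Suppose that an optimal plan for $\Pi$ ends in $s^*$, and put $T'=T[G\cup(s\cap s^*)]$. Then $h^*(T')=h^*(\Pi)$. The plan adds every open atom of $T'$ and deletes every loose one, so $0<m(T')\le2\alpha h^*(\Pi)$.

Some $S\in\mathcal L$ has $r(S)\le r(T')+\eta$ and $\tau(S,T')\le\eta$. By (4), a packing of least waste satisfies

$$k\,h^*(S)+2KW\le\bigl(r(T')+\eta+3K\eta\bigr)m(T')\le(1+\varepsilon)h^*(\Pi).\tag{5}$$

It has $k\le2(|O|+1)$ by (1).

*The algorithm.* We minimise the left side of (5) over all $S\in\mathcal L$, all $G'$, and all packings of $S$ in $T[G']$ with $k\le2(|O|+1)$. We then apply Lemma A.6. The resulting plan has length at most $k\,h^*(S)+KW$, and this quantity is at least $h^*(\Pi)$. So (5) gives both the length bound and $KW\le\varepsilon h^*(\Pi)$. Each use of Lemma A.5 is a sequence of searches to depth $c$, which takes polynomial time.

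It remains to carry out the minimisation. Let $z(u,v)$ count the embeddings that send node $v$ of $S$ to node $u$ of $T[G']$. These nonnegative integers satisfy the following conditions.

- The value at the pair of roots is $k$, and $z(u,v)>0$ only if $u$ and $v$ have equal labels.
- For each child $v'$ of $v$, we have $\sum_{u'}z(u',v')=z(u,v)$, where $u'$ ranges over the children of $u$.
- For each child $u'$ of $u$, we have $\sum_{v'}z(u',v')\le z(u,v)$, where $v'$ ranges over the children of $v$.

Conversely, any such numbers come from a packing. By König's theorem, the edges of a bipartite multigraph of maximum degree at most $z$ split into $z$ matchings. Apply this to the children of $u$ and of $v$, with multiplicities $z(u',v')$ and $z=z(u,v)$. Each matching covers all children of $v$. Working from the root down, extend each partial embedding that sends $v$ to $u$ by one of these matchings.

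The choice of $G'$ is an independent choice of label at each node. The waste is a sum over nodes $u$ of a function of the label and of $z_u=\sum_vz(u,v)$. As $S$ is fixed, each node has polynomially many choices of label and vector $z(u,\cdot)$. Bottom-up dynamic programming, which scans the children of a node while storing the partial sum of their vectors, finds the minimum in polynomial time. ∎

### A.3 One MPNN approximates $h^*$ at all sizes

**Proof of Theorem 4.3.** If $m(T)=0$, then $F(T)=h^*(T)=0$ for every network. For $S,T\in\mathcal T_d^+$, Lemma A.6 and (4) give

$$r(T)\le r(S)+2K\,\tau(S,T).$$

*Continuity.* Suppose that $T_n\in\mathcal T_d^+$ and $x_d(T_n)$ converges. For each $i$,

$$\limsup_jr(T_j)\le r(T_i)+2K\limsup_j\tau(T_i,T_j).$$

Taking the lower limit in $i$ and using Lemma A.3 shows that $r(T_n)$ converges. Two sequences whose statistics have the same limit can be interleaved, so they give the same limit of $r$.

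This defines a function $f$ on the closure of $x_d(\mathcal T_d^+)$, with $f(x_d(T))=r(T)$. To see that $f$ is continuous, let $y_n\to y$ in the closure. Choose $T_n$ with $x_d(T_n)$ within $1/n$ of $y_n$ and $r(T_n)$ within $1/n$ of $f(y_n)$. Then $r(T_n)\to f(y)$, so $f(y_n)\to f(y)$. By Tietze's theorem, $f$ extends continuously to $X_d$.

*Approximation.* We prove the following by induction on $e\le d$. For every continuous $g:X_e\to\mathbb R$ and every $\eta>0$, some MPNN computes $g(x_e(T_v))$ within $\eta$ at each node $v$ of level $d-e$ with $m(T_v)>0$, in every task tree of height at most $d$. Networks can run in parallel and carry their input features along. A single large $t$ serves finitely many networks, because $\theta_t$ determines the types with smaller caps.

Consider the following continuous functions on $X_e$: the indicators of types, the coordinate $1/m$, and the integrals

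$$\int g'(y)\,\sigma^p\,d\mu(y,\sigma),\qquad g'\in C(X_{e-1}),\quad p\in\{0,1,2,\dots\}.$$

They separate points, since the integrands span a dense subspace of $C(X_{e-1}\times[0,1])$. By the Stone–Weierstrass theorem, $g$ is uniformly approximated by a polynomial in finitely many of them. ReLU networks approximate continuous functions uniformly on compact sets (Leshno et al. 1993). The indicators and $1/m$ are input features, so it suffices to approximate each integral. For $e=0$ there are none.

By induction and one more MLP, each child $w$ of $v$ with $m(T_w)>0$ approximates $g'(x_{e-1}(T_w))\,\sigma_w^p$. One layer copies this value to the active nodes of $T_w$, along the edges labelled $d-e+1$. The node $v$ has no incoming edge with this label and receives 0. The next layer takes the mean at $v$ along the edges labelled $\uparrow$. With exact values, this mean is

$$\sum_w\frac{m(T_w)}{m(T_v)}\,g'(x_{e-1}(T_w))\,\sigma_w^p,$$

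which is the required integral. A mean does not increase the largest error, however many children there are. This completes the induction.

Take $e=d$, $g=f$ and $\eta=\varepsilon$. A last layer copies the value at the root to all active nodes, along the edges labelled 0. The output is then within $\varepsilon m(T)\le\varepsilon\Delta(T)$ of $m(T)\,r(T)=h^*(T)$. ∎

### A.4 MPNNs generalise from small tasks

**Proof of Theorem 4.4.** (1) We may assume that some member of $\mathcal E$ has $\Delta>0$. There are finitely many architectures of complexity at most $\Lambda$, each with a compact parameter set. Features lie in $[0,1]$, and means do not increase maximum norms. By induction on the layers, all node vectors $\mathbf h_v^{(l)}$ are bounded and Lipschitz in the parameters, uniformly in $T$. As $m\le\Delta$, the same holds for $F(T)/\Delta(T)$.

Hence there are finitely many networks $F_1,\dots,F_q$ such that each $F/\Delta$ is uniformly within $\varepsilon/3$ of some $F_i/\Delta$. Their errors are finite because $h^*\le c\Delta$. Choose $T_i\in\mathcal E$ on which $F_i$ attains $\mathrm{err}(F_i,\mathcal E)$ to within $\varepsilon/3$, and let $N$ bound the numbers of objects of the $T_i$. For $F$ close to $F_i$,

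$$\mathrm{err}(F,\mathcal E)\le\mathrm{err}(F_i,\{T_i\})+\tfrac23\varepsilon\le\mathrm{err}(F,\mathcal E_{\le N})+\varepsilon.$$

(2) The network of Theorem 4.3 has error at most $\varepsilon$ on every $\mathcal E_{\le n}$. Its complexity $\Lambda$ therefore bounds that of every network of least complexity with this property. Apply (1) with this $\Lambda$, and take $n\ge N$. ∎

### A.5 Small tasks yield backtrack-free search

**Proof of Theorem 4.5.** Take $c$ from Lemma A.5, and put $d=2^{d_0+\alpha^2c}$ and $t=1+(\alpha c+1)d$.

(1) Suppose that $\theta_t(T)=\theta_t(T')$ and $h^*(T)\le c$. Then $T$ has $g\le\alpha c$ open atoms. Let $S$ be the subtree of $T$ formed by the root, the objects used in an optimal plan, and their ancestors. It has at most $t$ nodes, contains all $g$ open atoms, and is solved by that plan. By Lemma A.2(1), $S\le T'$.

If $T'$ had more than $g$ open atoms, then some subtree containing the root and at most $t$ nodes would carry more than $g$ of them. It would embed in $T$, which is impossible. So Lemma A.4(2) gives $h^*(T')\le h^*(S)\le h^*(T)$. By symmetry, $\min(h^*,c+1)$ depends only on $\theta_t$.

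Finitely many types occur in $\mathcal T_d$. Choose one representative of each, and let $N$ bound their numbers of objects.

(2) Order the $M$ atoms of $G$ arbitrarily, and let $G_p$ consist of the first $p$. For a reachable state $u$, put $D_p(u)=h^*(\langle O,u,G_p\rangle)$, which is finite by Lemma A.5. Define

$$H(u)=\min\bigl\{(c+1)(M-p)+D_p(u):0\le p\le M,\ D_p(u)\le c\bigr\}.$$

The choice $p=0$ shows that $H\le(c+1)M$.

To evaluate $H$, discard each $p$ with $|G_p\setminus u|>\alpha c$, since then $D_p(u)>c$. Each remaining task has depth at most $d_0+\alpha^2c$. Depth-first search gives a task tree in $\mathcal T_d$, and we look up its type in the table. This takes polynomial time.

Let $u$ be a non-goal state and let $p$ attain the minimum. If $D_p(u)=0$, then $p<M$ and Lemma A.5 gives $D_{p+1}(u)\le c$, so $p+1$ would yield a smaller value. Thus $D_p(u)>0$. The first action of an optimal plan for $G_p$ leads to a successor with smaller $H$.

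It follows by induction that GBFS expands states with strictly decreasing values of $H$. When it expands $u$, all earlier open and closed states have value at least $H(u)$. The next state it selects is therefore a new successor of $u$ with smaller value. As $H$ is a nonnegative integer, there are at most $(c+1)M$ expansions. ∎

### A.6 Long paths, dead ends and deep goals are hard

**Proof of Theorem 4.6.** Cases 1 and 2 use the same padding. We add $10q$ isolated objects, each with a goal $\mathit{done}(x)$. A *slow* action achieves one of these goals at any time. A *fast* action achieves two, but has an extra precondition. Neither deletes anything.

The polynomially bounded number $q$ is chosen to exceed the rest of $\Delta$ and the number of other actions needed on a yes-instance. Yes-instances will have $h^*\le6q$, and no-instances will be solvable with $h^*\ge10q$. As $\Delta\le11q$, an error of at most $\Delta/6$ separates them. In all cases the family consists of the states reachable in the constructed tasks.

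*Case 1.* Fix a deterministic polynomial-time verifier for SAT on a tape with end markers and three tracks. The tracks hold a read-only formula, a read-only assignment and work symbols. From any configuration in its start state, the machine first rewinds and erases its work track. It then accepts if the assignment satisfies the formula, and rejects otherwise.

The tape cells are objects linked in a static path. Symbols, and the head together with its control state, are unary atoms. There is a schema for each transition and for its inverse, following the idea of symmetric computation (Lewis and Papadimitriou 1982). Further schemas flip an assignment bit while the machine is in its start state. The fast action requires the accepting state. Each action can be undone or deletes nothing, so the family is recoverable.

The task begins in the start state. If the formula is satisfiable, polynomially many actions enable the fast action. Otherwise, consider the property that the machine rejects when run from the current configuration. It holds initially. Forward and backward steps preserve it by determinism, and flips preserve it because no assignment is satisfying. So the fast action is never enabled.

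*Case 2.* Bin packing is NP-hard with unary numbers (Garey and Johnson 1979). Represent an item by a static star with one leaf per unit of size, and a bin by a static star with one free slot per unit of capacity. One action assigns an unassigned item to a bin, irreversibly. Another marks a unit as packed and consumes a free slot of its item's bin. The goal requires all units to be packed.

An irreversible choice enables either the fast action or an action that marks any unit as packed without a slot. The second option makes every task solvable. A plan can use the fast action exactly when the items fit in the bins. Placing items below their bins and leaves below their centres shows that all states and tasks have depth at most 3.

*Case 3.* We use a vertex cover reduction of the kind known for transportation domains (Helmert, Mattmüller, and Röger 2006). A vehicle of unlimited capacity can load, unload, and drive between any two locations. All actions are invertible, and states have treedepth at most 3.

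Given a cubic graph $(V,E)$ with vertex cover number $\kappa$, create one location per vertex and a separate starting location. For each edge, create one package to be carried in each direction.

Every package must be loaded and unloaded, and every vertex must be visited. The vertices visited at least twice form a vertex cover, since otherwise one package of some edge is not delivered. Conversely, it suffices to visit a cover, then the other vertices, and then the cover again. Hence $h^*=4|E|+|V|+\kappa$.

We have $\Delta=4|E|+1=6|V|+1\le14\kappa$, since $\kappa\ge|V|/2$. Approximating $\kappa$ on cubic graphs within some constant factor greater than 1 is NP-hard (Alimonti and Kann 2000). The claim follows for small enough $\varepsilon_0$. ∎

**Proof of Corollary 4.7.** If $\mathcal C$ has bounded treedepth, apply Theorem 4.2 and the bound $h^*\le c\Delta$ from Lemma A.5. Otherwise $\mathcal C$ contains arbitrarily long paths. Being closed under subgraphs, it contains every path together with any number of isolated vertices, and Theorem 4.6(1) applies. ∎
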